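# The worst-case convergence rate of loopy belief propagation controls Gaussian variance errors and the cost of sampling pairwise networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation gives exact means in Gaussian networks, but inexact variances. Weiss and Freeman observed that the variances are better when the messages converge quickly, and asked whether the convergence rate could be used to improve them. We answer this for graphs of any size and topology.

For a Gaussian network with scalar nodes, let ρ be the convergence rate of the mean messages at a fixed point with normalizable beliefs, taken for the worst signs of the couplings. In an attractive network this is the actual rate. If ρ < 1 and the shortest loop has length g, the true and loopy variances satisfy |σ² − σ̃²| ≤ ρ^g(σ² + σ̃²) at every node. A single loop gives equality. Moreover, the whole posterior covariance matrix is within a factor (1+ρ)/(1−ρ) of the covariance of a forest assembled from the beliefs.

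The forest construction also applies to discrete networks with positive pair potentials, where ρ is Mooij and Kappen's evidence-independent bound on the rate. For each fixed ρ < 1 we sample the true posterior, to any prescribed accuracy, in time nearly linear in the size of the graph. No bound on the degrees or on individual couplings is needed. By known hardness results the threshold 1 cannot be raised unless NP = RP.

---

Belief propagation is exact on singly connected graphs. On graphs with loops it returns an approximation with no indication of its quality. One thing a user can measure is how fast the messages settle, and it is widely believed that fast convergence signals a good answer.

The evidence for this belief comes from two classes of networks:

- For a single loop, Weiss [22] expressed both the convergence rate and the error through the eigenvalues of one matrix.
- For Gaussian networks, Weiss and Freeman [23] proved that the means are exact. They expressed the variance error as a sum of correlations in the unwrapped tree, and argued that it should be small when convergence is fast.

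The second argument does not give an inequality. A node may lie on many loops, and an asymptotic rate says nothing about the constant in front of it. Weiss and Freeman asked whether the rate can improve the variance estimate at each node, and suggested that their observations extend to a wider class of networks.

In this paper we show that the rate, taken for the worst signs, bounds the Gaussian variance error with no further constant, and that no network is worse than a single loop. We then show that a network with rate below one is a bounded perturbation of a forest. For discrete networks a small rate does not make the beliefs accurate. The forest is still present, however, and it lets us compute the true posterior efficiently by sampling.

## 1 Belief propagation and its convergence rate

### 1.1 Sums over walks

Let G be a simple graph with n nodes and m edges. Let g be the length of its shortest loop, with g = ∞ for a forest.

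Throughout, a *walk* is non-backtracking: it never reverses the step it has just taken. A closed walk may return along the edge by which it left. Given edge weights t_ij = t_ji, the weight t(ω) of a walk is the product of the weights of its steps. The empty walk has weight 1. We write F_t(i,j) for the total weight of the walks from i to j.

Let rad(t) be the spectral radius of the linear map on directed edges

$$h_{ij}\ \leftarrow\ t_{ij}\sum_{k\in N(i)\setminus j}h_{ki}.$$

For t ≥ 0, rad(t) is the exponential growth rate of the total weight of the walks of a given length. It is therefore monotone and homogeneous in t, and rad(t) < 1 exactly when all walks together have finite weight. For signed weights, rad(t) ≤ rad(|t|).

### 1.2 Gaussian Markov random fields

Let the posterior be proportional to exp(−½xᵀVx + hᵀx), with V positive definite and V_ij ≠ 0 exactly on the edges. Put C = V⁻¹ and σ_i² = C_ii. In information form the updates are

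$$P_{ij}\leftarrow-\frac{V_{ij}^2}{P_{i\setminus j}},\qquad h_{ij}\leftarrow-\frac{V_{ij}}{P_{i\setminus j}}\Big(h_i+\sum_{k\in N(i)\setminus j}h_{ki}\Big),$$

where $P_i=V_{ii}+\sum_kP_{ki}$ and $P_{i\setminus j}=P_i-P_{ji}$.

We consider a fixed point of the precisions that is *proper*, meaning that all $P_i$ and $P_{i\setminus j}$ are positive. The belief b_i has variance σ̃_i² = 1/P_i. The pair belief b_ij has a precision matrix with diagonal $P_{i\setminus j},P_{j\setminus i}$ and off-diagonal entry V_ij. Its marginal variances are σ̃_i² and σ̃_j². Let r_ij ∈ (−1,1) be its correlation coefficient.

Rescale the variables so that every σ̃_i = 1. Then $P_{i\setminus j}=1/(1-r_{ij}^2)$ and $V_{ij}=-r_{ij}/(1-r_{ij}^2)$, so

$$V=I+\sum_{ij}E_{ij},\qquad E_{ij}=\frac1{1-r_{ij}^2}\begin{pmatrix}r_{ij}^2&-r_{ij}\\-r_{ij}&r_{ij}^2\end{pmatrix},\tag{1}$$

where E_ij acts on coordinates i and j. This is the reparameterization of [20]. The mean messages now obey

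$$h_{ij}\leftarrow r_{ij}\Big(h_i+\sum_{k\in N(i)\setminus j}h_{ki}\Big).\tag{2}$$

We define the **rate** of the network to be ρ = rad(|r|).

If the network is attractive (all V_ij ≤ 0), ρ is exactly the convergence rate of equation 2. The precision messages do not depend on the signs of the V_ij, so in general ρ is the rate for the worst signs. One has ρ < 1 for all walk-summable networks [13, 14], which include the diagonally dominant networks of [23].

We need the following known identity (see [21, 25]).

**Walk-sum lemma:** For any weights with |r_ij| < 1 and rad(|r|) < 1, the matrix V of equation 1 is positive definite and V⁻¹ = F_r.

*Proof:* Iteration 2 converges, and in the limit the vector $\mu_i=h_i+\sum_kh_{ki}$ equals F_r h. The fixed point equations are h_ij = r_ij(μ_i − h_ji) and h_ji = r_ij(μ_j − h_ij). Solving them gives h_ji = −(E_ij μ)_i, and hence Vμ = h.

The same argument shows that V is invertible for the weights sr, 0 ≤ s ≤ 1. It equals I at s = 0, so it is positive definite throughout. □

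## 2 Convergence rate and accuracy

In this section the nodes are scalar and we fix a proper fixed point with ρ < 1.

**Claim 1:** At every node,

$$\frac{1-\rho^g}{1+\rho^g}\ \le\ \frac{\sigma_i^2}{\tilde\sigma_i^2}\ \le\ \frac{1+\rho^g}{1-\rho^g}.$$

Each bound is attained by a single loop of length g.

For a forest T ⊂ G, let C_T be the covariance of the distribution

$$b_T=\prod_ib_i\prod_{ij\in T}\frac{b_{ij}}{b_ib_j}.$$

**Claim 2:** There is a forest T ⊂ G such that, in the positive semidefinite order,

$$\frac{1-\rho}{1+\rho}\,C_T\ \preceq\ C\ \preceq\ \frac{1+\rho}{1-\rho}\,C_T.$$

Thus the beliefs bound the posterior variance of every linear combination of the variables. Claim 1 also settles how far the rate can improve the node variances.

**Corollary:** In an attractive network, (1+ρ^g)σ̃_i² estimates σ_i² with relative error at most ρ^g. No function of σ̃_i², ρ and g has a smaller worst-case relative error. The uncorrected estimate has worst-case relative error 2ρ^g/(1+ρ^g).

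*Proof:* All walk weights are positive, so σ_i²/σ̃_i² lies between 1 and (1+ρ^g)/(1−ρ^g). Both endpoints occur in a network consisting of a loop and an isolated node. The factor 1+ρ^g equalizes the relative errors at the two endpoints. □

### 2.1 Proof of claim 1

By the walk-sum lemma, σ_i²/σ̃_i² is the total weight Q(i) of the closed walks at i.

If this weight is large, we would like to concatenate closed walks and conclude that ρ is large. Concatenation fails when most of the walks leave and return by the same edge. We avoid this by letting the base point slide along the edges until Q is extremal.

For a forest Q = 1, so assume that G has a loop.

**Sliding the base point.** A *point* is either a node of G or a new node inserted in an edge ij. In the second case the two new edges have weights of modulus less than 1 whose product is r_ij. Walks in the subdivided graph still have finite total absolute weight. Hence the weight Q(o) of the closed walks at a point o is defined, and it is positive by the walk-sum lemma. Changing the signs of both new weights does not affect Q(o), so the points inside an edge form an open interval.

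For edges a, b at o, let W_ab = W_ba be the weight of the nonempty closed walks that leave by a and return by b. Put R_a = Σ_b W_ab, so that Σ_a R_a = Q − 1.

Let o′ be the point on a that is joined to o by weight z, slightly less than 1. Closed walks at o correspond bijectively to closed walks at o′:

- A walk that uses a at both ends loses its first and last steps.
- A walk that uses a at exactly one end is rotated by one step.
- Any other nonempty walk gains a step at each end.

Therefore

$$Q(o')=1+z^{-2}W_{aa}+2\sum_{b\ne a}W_{ab}+z^2\sum_{b,c\ne a}W_{bc}.\tag{3}$$

This shows that Q is continuous on the compact space of all points, so it attains its maximum and minimum. The derivative of equation 3 at z = 1 is 2(Q − 1 − 2R_a). Consequently, for every edge a at o,

$$R_a\le\tfrac12(Q-1)\ \text{ at a maximum},\qquad R_a\ge\tfrac12(Q-1)\ \text{ at a minimum}.\tag{4}$$

**Concatenating at an extremal point.** Let o be a maximum with Q > 1 or a minimum with Q < 1. Put θ = |Q−1|/(Q+1), which lies in (0,1). It suffices to prove θ ≤ ρ^g.

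Let $y_b=Q-1-R_b=\sum_{c\ne b}R_c$. We show that

$$|y_b|\ge\theta\,|1+y_b|.\tag{5}$$

At a maximum, equation 4 gives y_b ≥ (Q−1)/2 > 0, and equation 5 follows because y/(1+y) is increasing. At a minimum, y_b ≤ (Q−1)/2 < 0. If y_b > −1 then |y_b|/(1−|y_b|) ≥ (1−Q)/(1+Q). If y_b ≤ −1 then |y_b| ≥ |1+y_b|.

An *excursion* is a nonempty closed walk that visits o only at its ends. Let A_ab be the weight of the excursions that leave by a and return by b, and let Ā_ab be their total absolute weight. After an excursion that returns by b, a closed walk continues with any closed walk, possibly empty, that does not start with b. Hence

$$R_a=\sum_bA_{ab}(Q-R_b)=\sum_bA_{ab}(1+y_b).$$

With equation 5 this gives

$$\theta|R_a|\le\sum_cM_{ac}|R_c|,\qquad M_{ac}=\sum_{b\ne c}\bar A_{ab}.$$

The vector R is nonzero, since its entries sum to Q − 1. So the nonnegative matrix M has spectral radius at least θ.

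Each entry of M^k is at most the absolute weight of the walks made of k excursions. Every excursion contains a loop of G. If o is an inserted node, delete the first and last step of each such walk. This map is injective and does not decrease absolute weights. In either case we obtain walks in G of length at least kg − 1.

For any β ∈ (ρ,1), these walks have total absolute weight O(β^{kg}) as k → ∞. So the spectral radius of M is at most β^g, and θ ≤ ρ^g follows.

**Equality.** On a single loop whose correlations have product λ, we have |λ| = ρ^g and Q = 1 + 2λ + 2λ² + ⋯ = (1+λ)/(1−λ). □

### 2.2 The forest inside a convergent network

Let t be positive edge weights with rad(t) < 1. Individual weights may exceed 1. Let u_ij be the total weight of the walks that begin with the step i → j. Let u_i = 1 + Σ_j u_ij be the total weight of all walks from i. Then

$$u_{ij}=t_{ij}(u_j-u_{ji}).\tag{6}$$

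We call p_ij = u_ij/u_i the *share* of edge ij at node i. The shares at a node sum to less than 1.

**Forest lemma:**

1. The edges that have a share of at least ½ at one of their ends form a forest T.
2. On every edge, $t_{ij}^2=\dfrac{p_{ij}\,p_{ji}}{(1-p_{ij})(1-p_{ji})}$. In particular, T contains every edge with t_ij ≥ 1.
3. Let L be any set of edges whose shares are at most ⅔ at both ends, and put $w_i=1+\sum_{j:\,ij\in L}u_{ij}$. Suppose that nonnegative weights t′ satisfy t′ ≤ t off L and t′ ≤ κt on L, where 0 ≤ κ < 1. Then

$$\sum_jF_{t'}(i,j)\,w_j\le\frac{1+2\kappa}{1-\kappa}\,u_i.$$

*Proof:* Part 2 is the product of equation 6 for the two directions of the edge.

For part 1, equation 6 shows that

$$f_{ij}=u_i^2\,p_{ij}(1-p_{ij})=t_{ij}(u_i-u_{ij})(u_j-u_{ji})$$

is symmetric in i and j. Each node has at most one share of ½ or more. A loop in T could therefore be numbered so that p_{i,i+1} ≥ ½ for all i. Then p_{i,i−1} < 1 − p_{i,i+1} ≤ ½, which gives f_{i−1,i} < f_{i,i+1}. This cannot hold all the way around a loop.

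For part 3, fix k ≥ 0. Consider the sum of t(ω)w_j over the walks ω from i with exactly k steps in L, where j is the end of ω. The number w_j is the weight of the walks from j that are empty or begin with a step in L. Append these walks to ω.

The concatenations that do not backtrack are distinct walks from i, because ω is recovered by cutting just before the (k+1)st step in L, or at the end if there is none. They contribute at most u_i.

Backtracking requires that k ≥ 1 and that ω ends with a step l → j in L. It contributes t(ω)u_jl ≤ 2t(ω)(u_j − u_jl). Here t(ω)(u_j − u_jl) is the weight of all walks that begin with ω, and these sets of walks are disjoint for different ω. So backtracking contributes at most 2u_i in total.

Summing over k gives the bound $u_i(1+3\sum_{k\ge1}\kappa^k)$. □

### 2.3 Proof of claim 2

Fix β ∈ (ρ,1) and apply the forest lemma to t = |r|/β. Let L consist of the edges outside T. The precision matrix of b_T is $V_T=I+\sum_{ij\in T}E_{ij}$.

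Let D be the diagonal matrix with $D_{ii}=\sum_{j:\,ij\in L}p_{ij}$, so that Du ≤ w entrywise. The entries of C_T are products of correlations along paths of T. Part 3 of the lemma, with κ = 0, therefore gives |C_T|Du ≤ u. Hence C_T D has spectral radius at most 1, which means

$$D\preceq V_T.\tag{7}$$

Now take an edge of L with correlation r and shares p, p′ < ½. Part 2 of the lemma gives

$$r^2\le\frac{\beta p}{1-p}\cdot\frac{\beta p'}{1-p'}.$$

For all real a and b,

$$\det\big(E_{ij}+\operatorname{diag}(a,b)\big)=\frac{ab-r^2(1-a)(1-b)}{1-r^2}.$$

Put c₋ = 2β/(1+β) and c₊ = 2β/(1−β). For p ≤ ½ we have

$$\frac{c_-p}{1-c_-p}\ge\frac{\beta p}{1-p},\qquad\frac{c_+p}{1+c_+p}\ge\frac{\beta p}{1-p}.$$

So the determinant is nonnegative for (a,b) = c₋(p,p′) and for (a,b) = −c₊(p,p′), and both 2×2 matrices are semidefinite. The first has a positive diagonal. The second has a negative eigenvalue, because E_ij has one. Therefore

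$$-c_-\operatorname{diag}(p,p')\preceq E_{ij}\preceq c_+\operatorname{diag}(p,p').\tag{8}$$

Summing over L and using equation 7 gives −c₋V_T ⪯ V − V_T ⪯ c₊V_T. Inverting gives the claim with β in place of ρ. There are finitely many forests, so one of them works for a sequence of β decreasing to ρ. □

## 3 Extensions

### 3.1 Non-Gaussian variables

Consider a network with at most q states per node and posterior

$$P(x)\propto\prod_i\phi_i(x_i)\prod_{ij}\Psi_{ij}(x_i,x_j).$$

The pair potentials are strictly positive. The node potentials, which contain the evidence, are nonnegative and not identically zero. The *strength* of an edge is

$$\tau_{ij}=\tanh\frac{\Delta_{ij}}4,\qquad\Delta_{ij}=\max_{a,a',b,b'}\log\frac{\Psi_{ij}(a,b)\Psi_{ij}(a',b')}{\Psi_{ij}(a,b')\Psi_{ij}(a',b)}.$$

Mooij and Kappen [15] showed that belief propagation converges, for all evidence and all initial messages, when rad(τ) < 1 (see also [9]). The number rad(τ) bounds the rate. It equals the rate for a ferromagnetic Ising model without evidence.

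**Claim 3:** For these networks, a sample within total variation distance ε < ½ of the true posterior can be drawn:

1. in time O_ρ((n+m) q³ log^{K}(n/ε)), where K depends only on ρ, if rad(τ) ≤ ρ for a given constant ρ < 1;
2. in time polynomial in n, q and log(1/ε), if rad(τ) ≤ 1 and all strengths are at most a constant τ₀ < 1.

Real arithmetic, elementary functions and uniform random numbers are counted at unit cost. All node marginals can then be estimated to within ε from O(ε⁻² log(nq)) samples.

The threshold cannot be raised. Sly and Sun [18] proved that, unless NP = RP, the partition function of the zero-field antiferromagnetic Ising model on d-regular graphs, d ≥ 3, has no polynomial-time randomized approximation scheme when (d−1)τ > 1. For these networks rad(τ) = (d−1)τ, which can be any number above 1. A polynomial-time sampler that accepts arbitrary evidence would give such a scheme [10].

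### 3.2 Proof of claim 3

We find a forest as in section 2.2 and then weaken the remaining edges in small steps, using auxiliary variables. Each step is a contracting Markov chain.

By moving functions of one variable into the node potentials, we may write Ψ_e = exp(c_e) with |c_e| ≤ Δ_e. Edges of strength zero are deleted. Computing the strengths takes time O(mq³). A *sweep* will mean O((n+m)q²) operations, which suffices to sample a forest exactly.

We may assume ρ ≥ ½. Put α = ρ^{1/3} and γ = 1 − min(ρ, max_e τ_e).

**Step 1: finding the forest.** Set t_e = τ_e/α if τ_e ≤ α². Otherwise set t_e = 1 and call e a *unit edge*. Let t⁺ = min(1, τ/α²). Then t⁺ = t on unit edges, t⁺ = t/α on the others, and rad(t⁺) ≤ α.

Apply the walk-sum lemma and claim 1 to the weights st⁺, and let s increase to 1. No entry of a positive definite matrix exceeds its largest diagonal entry. So the walks from any node have total t⁺-weight at most 2n/(1−α).

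Define u and p from t as in section 2.2. Then

$$1\le u_i\le 2n/(1-\alpha).\tag{9}$$

Moreover, the walks from i with more than k non-unit steps have t-weight at most 2nα^k/(1−α).

The unit edges form a forest, by the forest lemma. Hence the sums over walks with at most k non-unit steps are obtained from those for k−1 in one sweep: apply equation 6 on the non-unit edges, and then pass inward and outward on the unit forest. After O((1−α)⁻¹ log(n/(1−α))) sweeps we have lower estimates û_i and û_ij with additive error at most 1/20. The estimated shares are then also within 1/20 of the true ones.

Let L consist of the non-unit edges whose estimated shares are at most 0.6 at both ends. The edges outside L lie in T, so they form a forest. The shares on L are at most ⅔. For ij ∈ L, equation 6 gives τ_ij u_j ≤ 3u_ij. Also 1 − τ_ij² ≥ γ, so Δ_ij ≤ 4τ_ij/γ. Thus, in both directions of an edge of L,

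$$\Delta_{ij}\,u_j\le12\,u_{ij}/\gamma.\tag{10}$$

With w as in the forest lemma, let d(x,x′) be the sum of w_i over the nodes where x and x′ differ. Let 𝒲 denote the least expected value of d over couplings of two distributions.

**Step 2: the effect of changing one node potential.**

**Coupling lemma:** Suppose two networks have the same positive pair potentials, of strengths τ′, and differ only in the node potential at i. Let η be the total variation distance between their marginals at i. Then their distance 𝒲 is at most η Σ_j F_{τ′}(i,j)w_j. If one node potential is the other times a positive function whose logarithm varies by at most Δ, then η ≤ tanh(Δ/4).

*Proof:* For the last statement, the log-odds of any event change by at most Δ. Such a change moves a probability by at most tanh(Δ/4).

For the first statement, let S_i(G) be the sum of τ′(ω)w_j over the self-avoiding walks ω from i, where j is the end of ω. We prove 𝒲 ≤ ηS_i(G) by induction on the number of nodes.

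Couple the two values of x_i optimally. If they agree, the remaining variables have the same conditional law. If they are a ≠ a′, the conditional laws are networks on G − i. These differ only in that the potential at each neighbor j is multiplied by Ψ_ij(a,·) in one and by Ψ_ij(a′,·) in the other.

Change these factors one at a time. By induction the change at j costs at most τ′_ij S_j(G−i). By the triangle inequality the total cost is at most w_i + Σ_j τ′_ij S_j(G−i) = S_i(G). □

A network of *level* s ∈ [0,1] has the potentials exp(sc_e) on L, the original potentials on the other edges, and arbitrary node potentials. Our target has level 1, and a network of level 0 is a forest. Concavity of tanh gives

$$\tanh(s\Delta_e/4)\le\tau_e\big(1-(1-s)(1-\tau_e^2)\big).\tag{11}$$

So at all levels up to s, part 3 of the forest lemma applies with κ(s) = α(1 − (1−s)γ). At these levels, a change of the node potential at i costs at most

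$$3\eta\,u_i/(1-\kappa(s)).\tag{12}$$

**Step 3: lowering the level.** Let P have level s > 0, and put

$$\delta=\min\big(s,\ 10^{-4}\gamma(1-\kappa(s))\big).$$

Name the ends of each edge e = ij of L so that û_i ≤ û_j. Define

$$N_e=\hat u_j/\hat u_i\ge1,\qquad\lambda_e(a,b)=\delta\big(2N_e\Delta_e+c_e(a,b)\big).$$

Then N_e u_i ≤ 2u_j and u_j/N_e ≤ 2u_i. Using equation 10 we also get

$$\delta N_e\Delta_e\le\lambda_e\le3\delta N_e\Delta_e\le1.$$

Given x, draw independent variables ξ_e for e ∈ L. With probability exp(−λ_e(x_i,x_j)) set ξ_e = ∅, and otherwise set ξ_e = x_i.

The function exp(λ_e) is a constant multiple of exp(δc_e). Hence the law P_ξ of x given ξ is a network of level s − δ. In it, each edge with ξ_e = a ≠ ∅ clamps x_i to a, and multiplies the potential at j by the positive function exp(λ_e(a,·)) − 1.

For λ ≤ 1, the derivative of log(e^λ − 1) is at most 2/λ. Since λ_e varies by at most 2δΔ_e, the logarithm of this function varies by at most 4/N_e. Inserting or removing it therefore has η ≤ 1/N_e. By equation 12 this costs at most 6u_i/(1−κ(s)). The factor N_e was chosen so that the cost involves only u_i, even when u_j is much larger.

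Consider the Markov chain on the support of P that draws ξ given x and then draws a new configuration from P_ξ. It is reversible with respect to P. We show that it contracts d by a factor of 8.

Run it from x and x′, using the same uniform random number for ξ_e and ξ′_e. To pass from P_ξ to P_ξ′, first change the clamping node by node. Then replace the positive factors edge by edge. A node whose clamping changes is the end i of some edge with ξ_e ≠ ξ′_e, and each such edge needs at most one removal and one insertion. Thus

$$\mathcal W(P_\xi,P_{\xi'})\le\frac{15}{1-\kappa(s)}\sum_{e=ij:\ \xi_e\ne\xi'_e}u_i.$$

For each edge there are three cases:

- If x_i ≠ x′_i, then ξ_e ≠ ξ′_e with probability at most 3δN_eΔ_e. The expected term in the sum is at most 6δΔ_e u_j ≤ 72δu_ij/γ.
- If x_i = x′_i but x_j ≠ x′_j, the probability is at most 2δΔ_e. The expected term is at most 2δΔ_e u_i ≤ 24δu_ji/γ.
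- If both ends agree, then ξ_e = ξ′_e.

By the definition of w, the expected sum is at most 72δ d(x,x′)/γ. The expected distance after one step is therefore at most

$$\frac{1080\,\delta}{\gamma(1-\kappa(s))}\,d(x,x')\le\frac18\,d(x,x').\tag{13}$$

Starting from s = 1, lower the level repeatedly. Each step except the last multiplies 1 − κ(s) by 1 + 10⁻⁴αγ². This quantity starts at 1 − α and never exceeds 1. So level 0 is reached after

$$K=O\big(\gamma^{-2}\log(2/(1-\rho))\big)\tag{14}$$

steps.

**Step 4: proof of part 1.** At level 0, sample exactly. At any other level, start from a configuration in the support and run the chain of step 3 for ℓ steps, making each draw from P_ξ by a recursive call.

Distinct configurations are at distance at least 1. By equation 9 they are at distance at most H = 2n²/(1−α). So ℓ exact steps leave a total variation error of at most 8^{−ℓ}H. Each recursive call adds the error of the level below, and the final error is at most ℓ^K 8^{−ℓ}H.

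Take ℓ = ⌈max(16, K², log₂(H/ε))⌉. Then ℓ^K ≤ 2^ℓ, so the error is at most ε. The cost is O(ℓ^K) sweeps. Since γ ≥ 1 − ρ, the number K is bounded in terms of ρ alone.

**Step 5: proof of part 2.** We first give a second sampler for ρ < 1.

By equation 13, the chain of step 3 divides the Lipschitz constant of any function by 8. Its nonconstant eigenfunctions therefore have eigenvalue at most ⅛. For any function f this says that Var(E[f | ξ]) ≤ Var(f)/8, or

$$\mathbb E\operatorname{Var}(f\mid\xi)\ge\tfrac78\operatorname{Var}f.$$

Apply this inequality in turn to the conditional networks at the K levels. It follows that

$$\mathbb E\operatorname{Var}(f\mid\xi^1,\dots,\xi^K)\ge(7/8)^K\operatorname{Var}f.$$

So the chain that draws all K sets of auxiliary variables, and then resamples the resulting forest, has spectral gap at least (7/8)^K. Its eigenvalues are nonnegative.

Start it from the network with the edges of L deleted, whose density relative to the target is at most exp(8m/γ). It comes within ε of the target after O((8/7)^K(m/γ + log(1/ε))) steps.

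Now suppose that rad(τ) ≤ 1 and all τ_e ≤ τ₀. Replace every c_e by (1−1/m)c_e. By equation 11 the new strengths have rad at most 1 − (1−τ₀)/m, and γ ≥ 1 − τ₀. Equation 14 gives K = O(log m), so the second sampler runs in polynomial time.

Accept its output x with probability exp(Σ_e(c_e(x) − Δ_e)/m). This rejection step restores the original posterior, and the acceptance probability is bounded below in terms of τ₀. □

### 3.3 Vector valued nodes

For a Gaussian network with vector nodes, consider a fixed point whose node and pair beliefs are normalizable. Let τ_ij be the largest canonical correlation of b_ij, and let ρ = rad(τ). This number is an upper bound on the convergence rate of the means.

**Claim 2a:** If ρ < 1, claim 2 holds for vector valued nodes.

*Proof:* Change coordinates so that each b_i has identity covariance. Equation 1 holds with E_ij equal to the precision of b_ij minus the identity.

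The singular value decomposition of the cross-covariance splits E_ij into zero blocks and 2×2 blocks of the scalar form, each with |r| ≤ τ_ij. So equation 8 holds with p and p′ multiplying identity matrices.

The blocks of C_T are products of cross-covariances along paths. Their norms are at most the corresponding products of the τ_ij, so equation 7 also holds. The rest of the proof is unchanged. □

## 4 Examples

**The factor in claim 2 is nearly the best possible.** Take a long loop with all correlations equal to ρ. Any forest omits some edge ij. As the length grows, the variance of x_i − x_j tends to 2 under b_T and to 2(1−ρ) under the posterior. So the factor (1+ρ)/(1−ρ) cannot be replaced by anything smaller than 1/(1−ρ).

**The worst signs are needed in claim 1.** Let $1-\sum_{k\le D}a_kz^{3k}$ be a Taylor polynomial of exp(−z³/2). For each k ≤ D, attach N loops of length 3k to a common hub, with the correlations on each loop multiplying to λ_k = a_k/(2N). Since Σ|a_k| < 1, we have rad(|r|) < 1. Equation 1 then defines a network with a proper fixed point that has these correlations.

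Put

$$f(z)=1-\sum_{k\le D}\frac{2N\lambda_kz^{3k}}{1+\lambda_kz^{3k}}.$$

Solving for the two messages that each loop sends to the hub shows that the variance ratio at the hub is 1/f(1). It also shows that, when all |λ_k z^{3k}| < 1, the number 1/z can be an eigenvalue of iteration 2 only if f(z) = 0.

On any fixed disc, f approaches exp(−z³/2), which has no zeros, when first D and then N are taken large. So the signed rate rad(r) can be arbitrarily small while the variance ratio is close to √e.

**Discrete beliefs can be wrong at any positive rate.** Take a ferromagnetic triangle of ±1 variables with strengths τ and a positive field at one node v. By symmetry, the true mean μ of x_v is that produced by its field alone. The messages returning around the triangle are strictly positive, so the loopy mean μ̃ exceeds μ.

Join N copies of v to a hub by ferromagnetic edges of strength N^{−2/3}, and give the hub the field −N^{1/3}(μ+μ̃)/2. Messages from the hub change the field at each v by o(1). The true log-odds at the hub are therefore N^{1/3}(μ − μ̃ + o(1)), and the loopy log-odds are N^{1/3}(μ̃ − μ + o(1)). The belief becomes certain of the wrong state.

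For any β > τ, divide all strengths by β. The excursions from the hub then have total weight O(N^{−1/3}), so the rate of the network is below β for large N. Thus claim 1 has no counterpart for discrete beliefs, although claim 3 applies to this network.

## 5 Discussion

Malioutov, Johnson and Willsky [13] identified the terms that the loopy variances omit. Their expansion gives error bounds in terms of the spectral radius of the absolute partial correlations. That number governs the Jacobi iteration, and it can be arbitrarily close to 1 even on a tree, where ρ = 0. Non-backtracking expansions of the determinant appear in [11, 21], and linear response was used to recover covariances in [25]. The forest distributions b_T come from [20], and spanning trees were used for exact Gaussian inference in [19]. We know of no earlier bound on the variances, or on the distance to a forest, that depends only on the rate of belief propagation.

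For discrete networks, efficient algorithms were known under conditions on the maximum degree [24, 16, 1], the connective constant [17], or the norm of the single-site influence matrix [8]. Efthymiou [6] used the non-backtracking spectrum for two-state models on graphs of bounded degree. Claim 3 covers the whole range rad(τ) ≤ ρ < 1, with unbounded degrees, arbitrarily strong individual edges, any finite alphabet and any evidence.

Its proof borrows several ideas. The coupling lemma is a recursive coupling in the manner of [7, 3]. The auxiliary variables are a variant of those in [5]. The passage through levels follows the localization method [4] and its combination with couplings in [2]. A decomposition into a near-forest and a remainder was used for sparse random Ising models in [12]. The new ingredients are the forest lemma, which gives such a decomposition for every network below the threshold, and the asymmetric auxiliary variables adapted to it.

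The results have limits. Claim 1 is proved for scalar nodes only. The discrete rate is a worst case over the evidence, and may exceed the rate seen in a particular run. The exponent K in claim 3 is large, so that claim establishes tractability and does not yet give a practical method.

Within these limits, fast convergence has a precise meaning. In Gaussian networks it certifies the variances, with the single loop as the worst case. In discrete networks it does not certify the beliefs, but it does certify that the true posterior can be sampled efficiently.
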